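# The order of accuracy of dynamic programming for Volterra control problems with singular and delayed memory

Claude

*Autonomous unpublished manuscript*

Abstract. Dynamic programming over control histories optimizes a Volterra system among step controls. We estimate the loss relative to all measurable controls. The memory kernel $k$ is any integrable matrix function, the other data are smooth, the control set is compact, and there are no state or terminal constraints. We assume neither convexity nor regularity of optimal controls. For mesh size $h$, the loss is $O(h^2+\omega(h))$, where $\omega$ is the second $L^1$ modulus of smoothness of $k$, computed separately between finitely many break points. If there is a terminal cost, the mesh must contain the reflected break points. Piecewise smooth kernels, including those of equations with incommensurate delays, therefore give order two. For every nonnegative, nonincreasing, convex scalar kernel, the worst loss on uniform meshes has the exact order $h^2+\int_0^hk-\int_h^{2h}k$.

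## 1. Introduction.

A standard model for a controlled system with memory is

$$x(t)=x_0(t)+\int_0^t k(t-s)f(t,s,x(s),u(s))\,ds \qquad\text{--- (1.1)}$$

Here $x(t)\in\mathbb R^n$, the function $f$ takes values in $\mathbb R^{n'}$, and $k$ is an integrable $n\times n'$ matrix function on $(0,T)$. The singularities and jumps of the memory are carried by $k$.

A constant $k$ gives the equation studied by Belbas [B], and a power of $t$ gives a fractional system. Delay equations also have this form. Suppose that $\dot x(t)=g(t,x(t),x(t-\tau_1),\dots,x(t-\tau_r),u(t))$, with a smooth initial history $\phi$. Each delayed value becomes a further state variable, through

$$x(t-\tau_j)=\phi(-\tau_j)+\int_0^t\Big\{1_{\{t-s<\tau_j\}}\dot\phi(t-s-\tau_j)+1_{\{t-s>\tau_j\}}\,g(s,\dots)\Big\}\,ds .$$

The functional to be minimized is

$$J(u):=F_0(x(T))+\int_0^TF(s,x(s),u(s))\,ds \qquad\text{--- (1.2)}$$

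The method of [B] discretizes time and parametrizes the value function by the past of the control. Its cost is exponential in the number of stages, so its order of accuracy is decisive. For Lipschitz data, [B] obtains the error $O(h)$, relative to controls with a prescribed Lipschitz constant. Optimal controls, however, can switch infinitely often or fail to exist. We ask how accurate the method is relative to all measurable controls, and how the answer depends on the memory.

The closest earlier results concern ordinary differential equations. Sandberg [S] proved first-order convergence of Euler's method for nonconvex Lipschitz inclusions. Estimates of order higher than one for step controls were obtained, for special classes of control-affine systems, by Pietrus and Veliov [PV] and by Veliov [V]. The difficulty caused by non-commuting vector fields is discussed in [KV]. Second-order schemes have been analyzed under coercivity and regularity assumptions [DHV], and under assumptions on a bang-bang structure [SV].

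Under hypotheses (i) and (ii) below, we give an upper bound for every integrable kernel (theorem 2.1). We show that it is attained for every nonnegative, nonincreasing, convex scalar kernel (theorem 2.2). In general the bound is much smaller than the error in the trajectories.

The proof exploits second-order optimality. For differential equations, two-sided variations of an arbitrary optimal control are usually produced by changing time (see [AB]), but a change of time does not respect delays. We instead add a small entropy term, a device familiar from reinforcement learning [WZZ]. The second variation then yields a bounded monotone solution of a Riccati equation for each jump of the kernel. From these solutions we obtain a bounded variation estimate that does not depend on the size of the entropy term. A vector balancing argument converts that estimate into a step control.

We assume throughout:

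(i). The set $\mathbf U$ is a compact metric space, and every measurable $u:[0,T]\to\mathbf U$ is admissible.

(ii). The function $x_0$ is $C^2$, and $f$ is infinitely differentiable in $t\in\mathbb R$. Each of $F_0$, $F$ and $\partial_t^if$ $(i\ge0)$, together with its derivatives of order at most two in $(s,x)$, is bounded and jointly continuous in all variables.

No differentiability in $u$ is required. If the trajectories stay in a bounded set (the set of relevant values of [B]), boundedness in (ii) can be arranged by a cutoff.

## 2. The discrete problem and its order of accuracy.

Let $\mathcal T=\{0=t_0<\dots<t_N=T\}$ be a mesh with steps at most $h$. A <u>step control</u> is constant on each cell, and we identify it with an element of $\mathbf U^N$. Write $\beta\otimes\xi$ for the history $\beta$ followed by the value $\xi$. With the whole cost charged at the last stage, the recursion of [B] reads

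$$W(N,\beta)=J(\beta),\qquad W(i,\beta)=\min_{\xi\in\mathbf U}W(i+1,\beta\otimes\xi) \qquad\text{--- (2.1)}$$

Thus $V_{\mathcal T}:=W(0,\varnothing)$ is the minimum of $J$ over step controls. Let $V$ be the infimum over all admissible controls. In (2.1) the state equation is integrated exactly; we return to this point in section 8.

Fix <u>break points</u> $0=\tau_0<\tau_1<\dots<\tau_q=T$, and set

$$\omega(h):=\sum_{j=0}^{q-1}\ \sup_{0<r\le h}\int_{\tau_j<t<\tau_{j+1}-2r}|k(t+2r)-2k(t+r)+k(t)|\,dt \qquad\text{--- (2.2)}$$

This modulus ignores the jumps of $k$ at the break points, including the jump at $0$. It tends to zero for every integrable $k$.

<u>Theorem 2.1.</u> Assume (i) and (ii), and let $k$ be integrable. There is a constant $C$ such that

$$0\le V_{\mathcal T}-V\le C\,(h^2+\omega(h)) \qquad\text{--- (2.3)}$$

for every mesh with steps at most $h$ that contains the points $T-\tau_j$. If $F_0=0$, the mesh need not contain these points.

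<u>Corollary 2.1.</u> Suppose also that, between consecutive break points, $k$ is absolutely continuous with derivative of bounded variation. Then $V_{\mathcal T}-V\le Ch^2$ on the same meshes.

Indeed, $\omega(h)\le Ch^2$ in that case. The corollary covers the equation of [B] with data satisfying (ii), and the delay equations of section 1. The delays need not be commensurate with one another or with $h$.

<u>Theorem 2.2.</u> Let $k$ be scalar, nonnegative, nonincreasing and convex on $(0,\infty)$, and integrable near $0$. Set

$$e(h):=\int_0^hk(t)\,dt-\int_h^{2h}k(t)\,dt .$$

Every problem with kernel $k$ that satisfies (i) and (ii) has $V_{\mathcal T}-V\le C(h^2+e(h))$. There is one such problem, with a linear scalar state equation, a quadratic cost and $\mathbf U=[0,1]^2$, and a constant $c>0$, for which

$$V_{\mathcal T}-V\ge c\,(h^2+e(h))$$

on every uniform mesh with $h=T/N$, $N\ge4$.

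The ratio $e(h)/h^2$ tends to $|k'(0+)|\in[0,\infty]$. Hence, within this class, order two holds for all problems if and only if $k$ is Lipschitz. The following examples compare the worst loss with $\int_0^hk$, which is the effect on $k*u$ of changing $u$ on one cell.

| $k(t)$ | order of $\int_0^hk$ | exact order of the worst loss |
|---|---|---|
| $t^{\gamma-1}$, $0<\gamma<1$ | $h^\gamma$ | $h^\gamma$ |
| $\log^+(1/t)$ | $h\log(1/h)$ | $h$ |
| $\exp(-t^{\gamma-1})$, $1<\gamma\le2$ | $h$ | $h^\gamma$ |

Theorem 2.1 is proved in sections 3 to 6, and theorem 2.2 in section 7.

## 3. Results on rounding and on semibounded quadratic forms.

The first lemma is a crude form of a theorem of Beck [BE], proved by his method and combined with the halving argument of [LSV].

<u>Lemma 3.1.</u> Let $\mathbf U$ be finite. For $1\le i\le N$, let $\hat\mu_i$ be a probability on $\mathbf U$, and let $\phi_i=(\phi_i^m)_{m\ge1}$ map $\mathbf U$ into $[-1,1]^{\mathbb N}$. There are random points $u_i$, with laws $\hat\mu_i$, such that with probability one

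$$\Big|\sum_{i\le i_0}\big(\phi_i^m(u_i)-\mathbb E\phi_i^m(u_i)\big)\Big|\le Cm^8\quad\text{for all }i_0\text{ and }m .$$

The constant $C$ is absolute.

<u>Proof:</u> We first show that any finite sequence in $[-1,1]^{\mathbb N}$ can be given signs so that every partial sum has $m$-th coordinate $O(m^8)$.

Take buffers with capacities $M_1=2^{16}$, $M_{l+1}=M_l^2$, and feed the vectors in order into buffer 1. The items in buffer $l$ will have coordinates bounded by $M_1\cdots M_{l-1}\le M_l$.

Suppose buffer $l$ is full. Since $(2M_l^6)^{\sqrt{M_l}}<2^{M_l}$, two distinct subsets of its items have sums that agree within $M_l^{-4}=M_{l+1}^{-2}$ in the first $\sqrt{M_l}$ coordinates. The difference of these sums is a nonempty signed sum of items. Remove those items, and place their signed sum in buffer $l+1$ as one item. At the end, give the sign $+$ to all remaining items. This determines a sign for each original vector.

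Every partial sum is a signed sum of the items present at that moment. Let $l_0$ be the least index with $\sqrt{M_{l_0}}\ge m$. In coordinate $m$, the buffers $l\le l_0$ contribute at most $2M_{l_0}^2\le Cm^8$, and the others at most $\sum1/M_l$. This proves the claim.

Now let each $\hat\mu_i$ be uniform on a list of $2^P$ points, with repetitions allowed. Pair the entries of each list, and apply the claim to the half-differences of $\phi_i$ over the pairs, ordered by $i$. Multiply all signs by one fair random sign, and keep the entry of each pair that its sign indicates. Every entry survives with probability $1/2$, and the partial sums of the means change by at most $2^{1-P}Cm^8$. Repeating this $P$ times proves the lemma for such laws. General laws follow by passing to a limit, since $\mathbf U^N$ is finite. ///

The next lemma turns a lower bound for a quadratic form on special functions into a two-sided bound on all functions. Its Riccati equation comes from the theory of passive linear systems [W]. The monotonicity of the solution corresponds to that of the Jacobi curves of geometric control [AB].

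Let $I=[t_0,t_1]$, and let $\varpi$ be a finite positive measure on $I$. On a real Hilbert space, let $G$ be a self-adjoint Hilbert–Schmidt operator, and let $\Omega$ be a bounded operator commuting with $G$. For bounded measurable $w$, write

$$\zeta(t):=\int_{t_0}^tw,\qquad \mathcal A(w):=\int_I\langle\Omega Gw,G\zeta\rangle\,dt .$$

<u>Lemma 3.2.</u> Let $Z(t)$ be a bounded measurable family of linear maps from a Euclidean space into the Hilbert space. Suppose that

$$\mathcal A(w)+\int_I|\theta|^2dt+\int_I|G\zeta|^2d\varpi\ge0\quad\text{whenever }w=Z\theta,\ \theta\in L^\infty \qquad\text{--- (3.1)}$$

Then there is an operator function $L(t)$, with supremum norm and total variation at most $C$, such that $\int_I\|LZ\|_{HS}^2\,dt\le C$ and

$$|\mathcal A(w)|\le C\|\zeta\|_\infty\Big(\|\zeta\|_\infty+\int_I|Lw|\,dt\Big)\quad\text{for every }w \qquad\text{--- (3.2)}$$

The constant depends only on upper bounds for $\|\Omega\|$, $\|G\|_{HS}$ and $\varpi(I)$. In particular, it does not depend on $Z$.

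<u>Proof:</u> Set $\Omega_t:=\Omega+(1+2\varpi([t,t_1]))\,\mathrm{Id}$. Fubini's theorem gives

$$\int_I\langle\Omega_tGw,G\zeta\rangle dt=\mathcal A(w)+\int_I|G\zeta|^2d\varpi+\tfrac12|G\zeta(t_1)|^2 \qquad\text{--- (3.3)}$$

With $B:=GZ$ and $A:=\Omega_tB$, consider

$$\dot R=\tfrac12(B-RA)(B-RA)^*,\qquad R(t_0)=0 .$$

The local solution is self-adjoint and nondecreasing. Fix $t$ in its interval of existence, choose any vector $\psi(t)$, and solve backwards

$$\dot\psi=A\theta,\qquad\theta:=\tfrac12(B-RA)^*\psi .$$

Extend $\theta$ by zero after $t$, and take $w=Z\theta$. Since $(R\psi)'=B\theta$, we have $R\psi=G\zeta$ on $[t_0,t]$. Moreover,

$$\tfrac12\langle\psi,R\psi\rangle'=\langle A\theta,G\zeta\rangle+|\theta|^2 .$$

Integrating and using (3.1) and (3.3), we obtain $\langle\psi,R\psi\rangle\ge|R\psi|^2$ at time $t$. Therefore $0\le R\le\mathrm{Id}$, and $R$ exists on all of $I$.

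Put $P:=GRG$ and $L:=G^2-P\Omega_t$. Then $LZ=G(B-RA)$, so

$$\int_I\|\dot P\|\le\int_I\operatorname{tr}\dot P=\tfrac12\int_I\|LZ\|_{HS}^2=\operatorname{tr}P(t_1)\le\|G\|_{HS}^2 .$$

This gives the stated bounds on $L$.

For arbitrary $w$, let $\xi(t):=\int_{t_0}^t\Omega_sw\,ds$. Integration by parts gives $\|\xi\|_\infty\le C\|\zeta\|_\infty$. Since $G^2w=Lw+P\dot\xi$, the left side of (3.3) equals

$$\int_I\langle\dot\xi,G^2\zeta\rangle=\Big[\langle\xi,G^2\zeta\rangle-\tfrac12\langle\xi,P\xi\rangle\Big]_{t=t_1}-\int_I\langle\xi,Lw\rangle+\tfrac12\int_I\langle\xi,\dot P\xi\rangle .$$

Inequality (3.2) follows. ///

## 4. Reduction to a convolution equation on a long interval.

We begin the proof of theorem 2.1. Write $E:=h^2+\omega(h)$. Since $J$ is bounded, we may assume that $h$ is small.

Every admissible control is a uniform limit of controls with finitely many values. It is therefore enough to treat finite subsets of $\mathbf U$, with a constant independent of the subset. From now on $\mathbf U$ is finite. Constants do not depend on this subset, on the mesh, on $h$, or on the parameter $\varepsilon$ of section 5.

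<u>Separation of the variable $t$.</u> Multiply $f$ by a smooth cutoff in $t$ equal to one on $[0,T]$, and expand it in a real trigonometric series on a larger interval:

$$f=\sum_{m\ge1}\varphi_m(t)f_m(s,x,u).$$

By (ii), there are $\rho_m>0$, decreasing faster than every power of $m$, such that $f_m$ has $C^2$ norm in $(s,x)$ at most $\rho_m^2$. For $y\in\ell^2(\mathbb R^n)$, define

$$X(s,y):=x_0(s)+\sum_m\rho_m\varphi_m(s)y_m,\qquad g_m(s,y,u):=m^2\rho_m^{-1}f_m(s,X(s,y),u).$$

Let $G$ multiply the $m$-th component of a sequence by $1/m$, and let matrices act componentwise. Then $G$ is Hilbert–Schmidt, and (1.1) is solved by $x=X(t,y)$, where

$$y=K*g(\cdot,y,u),\qquad K:=G^2k \qquad\text{--- (4.1)}$$

We regard $F$ and $F_0$ as functions of $y$. The trajectories lie in a fixed ball, on which $g,F,F_0$ have bounded derivatives up to order two in $(s,y)$. Let $C_0$ be a Lipschitz constant of $g$ in $y$.

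<u>Smoothing of the kernel.</u> On an interval, the infimum of $\|k-\tilde k\|_1+h^2\|\tilde k''\|_1$ over $\tilde k\in W^{2,1}$ is at most a constant times the second $L^1$ modulus of $k$ at $h$ [DL, Chapter 6, Theorem 2.4]. Hence there is a kernel $\tilde k$, of class $C^2$ up to the endpoints on each $(\tau_j,\tau_{j+1})$, with

$$\|k-\tilde k\|_1+h^2\|\tilde k''\|_1\le CE .$$

Here derivatives are taken piecewise.

Fix $\gamma\geq0$ with $C_0\int e^{-\gamma t}|k|\le1/4$. For small $h$, the same expression for $\tilde k$ is at most $1/2$. The resolvent $Q:=\sum_{i\ge1}(C_0|\tilde k|)^{*i}$, restricted to $[0,T]$, then has $\|Q\|_1\le e^{\gamma T}$. By Gronwall's inequality, replacing $k$ by $\tilde k$ changes every $J(u)$ by at most $CE$. We make this replacement.

<u>Change of the unit of time.</u> Put

$$c_0:=\min\{1,\tfrac14\min_j(\tau_{j+1}-\tau_j)\},\qquad\ell:=c_0h/\sqrt E\le c_0,$$

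and take $\ell$ as the unit of time. The horizon becomes $S:=T/\ell$, the kernel becomes $\ell\tilde k(\ell t)$, and the running cost becomes $\ell F$. The mesh steps are at most $\eta:=\sqrt E/c_0\le1$.

We keep the names $k,K,Q,\tau_j,g,F$ for the rescaled objects, and extend $k$ and $Q$ by zero. The break points are now at least 4 apart. Let $\kappa_j$ be the jump of $k$ at $\tau_j$, for $0\le j\le q$, and let $k'$ be the piecewise derivative.

We have $\|k\|_1+\|k''\|_1\le C$. On a unit interval between break points, $\sup(|k|+|k'|)\le C\int(|k|+|k''|)$. Consequently

$$\|k\|_1+\|k'\|_1+\sum_j|\kappa_j|+\mathrm{TV}(k')+\|Q\|_1\le C \qquad\text{--- (4.2)}$$

It remains to prove, for the rescaled problem and uniformly in $S$, that

$$V_{\mathcal T}-V\le C\eta^2 \qquad\text{--- (4.3)}$$

<u>A weight.</u> Let $\lambda$ be the sum of the measure

$$(|k|+Q)\,dt+|dk|+|dk'|+\sum_j\delta_{\tau_j}$$

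and its reflection in the origin. Its mass $\|\lambda\|$ is at most $C$. Following the iteration of Rubio de Francia [R], define

$$\pi_0(t):=e^{-|t-S|}+\ell\int_0^Se^{-|t-s|}ds,\qquad\pi:=\sum_{i\ge0}(2\|\lambda\|)^{-i}\lambda^{*i}*\pi_0 .$$

The definitions give

$$\int_{\mathbb R}\pi\le C,\qquad|\dot\pi|\le\pi\le C,\qquad\lambda*\pi\le C\pi,\qquad\ell\le C\pi\ \text{ on }[0,S] \qquad\text{--- (4.4)}$$

$$|k(t)|+|k'(t)|\le C\lambda([t-1,t+1])\le C\pi(S-t) \qquad\text{--- (4.5)}$$

In particular, $\pi(t\pm\tau_j)\le C\pi(t)$. By Cauchy–Schwarz, $(\lambda*\phi)^2$ is bounded both by $C\lambda*\phi^2$ and by $C\pi\cdot\lambda*(\phi^2/\pi)$. Hence convolution with $\lambda$ is bounded on $L^2(\pi\,dt)$ and on $L^2(dt/\pi)$.

<u>The quadratic expressions.</u> Let $\alpha$ and $\beta$ be bounded measurable functions of compact support, with values in $\ell^2(\mathbb R^n)$ and $\ell^2(\mathbb R^{n'})$. With $K^\sharp(t):=K(-t)^*$, set

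$$\mathcal B(\alpha,\beta):=\int\langle\alpha,K*\beta\rangle=\int\langle K^\sharp*\alpha,\beta\rangle,$$

$$\mathcal N(\alpha,\beta):=\int\pi|K*\beta|^2+\int\pi^{-1}|K^\sharp*\alpha|^2+|(K*\beta)(S)|^2 .$$

For a unit interval $I=[t_0,t_1]$, write $\pi_I:=\pi(t_0)$ and $\beta^I(t):=\int_{t_0}^t\beta$ for $t\in I$, and define $\alpha^I$ likewise. Put

$$\mathcal A_{I,j}:=\int_I\langle G\alpha(t+\tau_j),\kappa_jG\beta^I(t)\rangle\,dt .$$

We call $(\alpha,\beta)$ <u>$\delta$-balanced</u> if $|\int_s^t\alpha|\le\delta\pi(s)$ and $|\int_s^t\beta|\le\delta$ whenever $0\le t-s\le1$. Sums over $I$ run over the intervals $[i,i+1]$, $i\in\mathbb Z$.

<u>Lemma 4.1.</u> (a) For a $\delta$-balanced pair,

$$\mathcal N+\Big|\mathcal B-\sum_I\sum_{j=0}^q\mathcal A_{I,j}\Big|\le C\delta^2 .$$

(b) Every unit interval $I$ carries a measure $\varpi_I$, of mass at most $C$ and independent of $(\alpha,\beta)$, with the following properties. Write

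$$\mathcal R_I:=\pi_I\int_I\big(|G\alpha^I/\pi_I|^2+|G\beta^I|^2\big)\,d\varpi_I .$$

For a pair supported in $I$, we have $\mathcal N+|\mathcal B-\mathcal A_{I,0}|\le\mathcal R_I$. For a pair supported in $I\cup I'$, where $I'=I+\tau_j$ and $j\ge1$,

$$\mathcal N+|\mathcal B-\mathcal A_{I,0}-\mathcal A_{I',0}-\mathcal A_{I,j}|\le\mathcal R_I+\mathcal R_{I'} .$$

<u>Proof:</u> We treat $\mathcal N$ first. Integration by parts and (4.5) give

$$|K*(\beta1_I)|\le C\lambda*\phi,\qquad\phi:=|G\beta^I|1_I+|G\beta^I(t_1)|1_{[t_1-1,t_1+1]} .$$

The same holds for $K^\sharp*(\alpha1_I)$, with $\alpha^I$ in place of $\beta^I$. In case (a), summation over $I$ gives $|K*\beta|\le C\delta$ and $|K^\sharp*\alpha|\le C\delta\pi$. Hence $\mathcal N\le C\delta^2$.

In case (b), the two integrals in $\mathcal N$ are estimated by the weighted $L^2$ bounds for $\lambda$. For the last term, $(\lambda*\phi)(S)^2\le C\int\phi^2d\lambda_S$, where $\lambda_S$ is the image of $\lambda$ under $r\mapsto S-r$. By (4.5), $\lambda_S([t_0,t_1+1])\le C\pi_I$. We may therefore take for $\varpi_I$ a large fixed multiple of $dt+\delta_{t_1}+\lambda_S/\pi_I$, restricted to $I$.

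We turn to $\mathcal B$. Let $I,I'$ be any unit intervals. Let $k^0$ be absolutely continuous on $I'-I$, and let $\|k^0\|_{I'-I}$ denote $\sup|k^0|+\sup|k^{0\prime}|+\mathrm{TV}(k^{0\prime})$ on that set. Write $\|\xi\|_I^2:=\int_I|\xi|^2+|\xi(t_1)|^2$. One integration by parts in each variable, with Young's inequality for the term containing $dk^{0\prime}$, gives

$$\Big|\int_{I'}\!\int_I\langle G\alpha(t),k^0(t-s)G\beta(s)\rangle\,ds\,dt\Big|\le C\|k^0\|_{I'-I}\|G\alpha^{I'}\|_{I'}\|G\beta^I\|_I \qquad\text{--- (4.6)}$$

Let $\chi$ equal $1$ on $[0,1]$, $2-t$ on $[1,2]$, and $0$ elsewhere. Decompose

$$k=k^0+\sum_j\kappa_j\chi(\cdot-\tau_j).$$

Then $k^0$ is absolutely continuous, and $\sum_i\|k^0\|_{[i-1,i+1]}\le C$ by (4.2).

In case (a), summing (4.6) shows that $k^0$ contributes $O(\delta^2)$. For the $j$-th jump, cut the $s$-axis into the intervals $I$, and the $t$-axis into their translates by $\tau_j$. The pair $(I,I+\tau_j)$ contributes exactly $\mathcal A_{I,j}$. The pairs $(I,I+\tau_j+1)$ and $(I,I+\tau_j+2)$ contribute $O(\delta^2\pi_I)$, by (4.6). All other pairs contribute zero.

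In case (b), $t-s$ lies within distance one of $0$ or $\pm\tau_j$. Since the break points are 4 apart, the jumps contribute exactly the terms $\mathcal A$ displayed. The contribution of $k^0$ is bounded by (4.6), because $\pi_I$ and $\pi_{I'}$ are comparable. ///

## 5. Estimates for the problem with an entropy term.

A <u>relaxed control</u> $\mu$ is a measurable family of probabilities $\mu_t$ on $\mathbf U$. For a function $\phi(t,u)$ and a signed measure $\nu$, write $\phi(t,\nu):=\sum_u\phi(t,u)\nu(u)$. This convention extends (4.1) and $J$ to relaxed controls.

Fix $\mu$, with trajectory $y$. Write $\bar\phi(t):=\phi(t,\mu_t)$, extended by zero outside $[0,S]$. Define the co-state $p$ and the Hamiltonian by the linear Volterra system

$$p(t)=K(S-t)^*\nabla F_0(y(S))+(K^\sharp*\bar a)(t) \qquad\text{--- (5.1)}$$

$$H(t,y,u):=\ell F(t,y,u)+\langle p(t),g(t,y,u)\rangle,\qquad a(t,u):=\nabla_yH(t,y(t),u).$$

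We also set

$$\mathcal H(t,u):=H(t,y(t),u),\qquad b(t,u):=g(t,y(t),u),\qquad v:=(a/\pi,b).$$

By (4.4) and (4.5), $|p(t)|\le C\pi(t)+C_0\int_t^S|k(s-t)||p(s)|ds$. Applying the resolvent gives $|p|\le C\pi$, and so $|a|\le C\pi$.

Let $\mathcal E:=\{S-\tau_j:0\le j\le q\}$, or $\mathcal E:=\{0,S\}$ if $F_0=0$. These points belong to the mesh. Differentiation of (4.1) and (5.1) gives $|\dot y|\le C$ and, off $\mathcal E$, $|\dot p|\le C\pi$. Thus $v(\cdot,u)$ is bounded by $C$ and is $C$-Lipschitz between consecutive points of $\mathcal E$.

<u>Lemma 5.1.</u> For any relaxed control $\nu$, put $\alpha:=a(t,\nu_t-\mu_t)$ and $\beta:=b(t,\nu_t-\mu_t)$ on $[0,S]$, and zero elsewhere. Then

$$\Big|J(\nu)-J(\mu)-\int_0^S\mathcal H(t,\nu_t-\mu_t)\,dt-\mathcal B(\alpha,\beta)\Big|\le C\mathcal N(\alpha,\beta) \qquad\text{--- (5.2)}$$

<u>Proof:</u> Let $y+z$ be the trajectory of $\nu$. On $[0,S]$ we have $z=K*(\beta+\beta_1)$, where $\beta_1:=g(t,y+z,\nu_t)-g(t,y,\nu_t)$ satisfies $|\beta_1|\le C_0|z|$. The resolvent bound and (4.5) give

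$$\int_0^S\pi|z|^2+|z(S)|^2\le C\mathcal N .$$

By (5.1), $\int\langle p,\beta+\beta_1\rangle=\langle\nabla F_0,z(S)\rangle+\int\langle\bar a,z\rangle$. Consequently

$$J(\nu)-J(\mu)=\int_0^S\{H(t,y+z,\nu_t)-H(t,y,\mu_t)-\langle\bar a,z\rangle\}\,dt+O(|z(S)|^2).$$

By Taylor's formula this equals $\int\mathcal H(t,\nu_t-\mu_t)+\int\langle\alpha,z\rangle+O(\mathcal N)$. Finally, $\int\langle\alpha,z\rangle=\mathcal B+\int_0^S\langle K^\sharp*\alpha,\beta_1\rangle$, and the last integral is $O(\mathcal N)$ by Cauchy–Schwarz. ///

For $\varepsilon>0$, we now choose $\mu$ to minimize

$$J(\mu)+\varepsilon\int_0^S\sum_u\mu_t(u)\log\mu_t(u)\,dt \qquad\text{--- (5.3)}$$

A minimizer exists. The relaxed controls form a weak-star compact set, on which the convex entropy term is lower semicontinuous. The functional $J$ is continuous, because weak-star convergence $\nu\to\mu$ makes $K*\beta$, and hence $z$, tend to zero uniformly.

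The entropy vanishes on ordinary controls, so

$$J(\mu)\le V+\varepsilon S\log|\mathbf U| \qquad\text{--- (5.4)}$$

By (5.2) and convexity of the entropy, $\mu$ also minimizes (5.3) with $J$ replaced by its linear part at $\mu$. Therefore

$$\mu_t(u)=e^{-\mathcal H(t,u)/\varepsilon}\Big/\sum_{u'}e^{-\mathcal H(t,u')/\varepsilon} \qquad\text{--- (5.5)}$$

In particular, $\mu$ is bounded away from zero and is Lipschitz between points of $\mathcal E$, with constants that may depend on $\varepsilon$.

<u>Lemma 5.2.</u> There is an operator function $L$ on $\mathbb R$, with norm and variation at most $C$ on each unit interval, that has the following two properties. First,

$$\int_0^S\pi^2\sigma^2dt\le C\varepsilon,\qquad\text{where }\ \sigma(t)^2:=\sum_u\mu_t(u)\,|L(t)(v(t,u)-\bar v(t))|^2 \qquad\text{--- (5.6)}$$

Second, for every $\delta$-balanced pair, with $w:=(\alpha/\pi,\beta)$,

$$|\mathcal B(\alpha,\beta)|\le C\delta^2+C\delta\int\pi|Lw|\,dt \qquad\text{--- (5.7)}$$

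<u>Proof:</u> For bounded $\theta(t)\in\mathbb R^{\mathbf U}$, define

$$\nu'_t(u):=\sqrt{\mu_t(u)}\,\theta(t,u)-\mu_t(u)\sum_{u'}\sqrt{\mu_t(u')}\,\theta(t,u').$$

Then $\mu+s\nu'$ is a relaxed control for small $|s|$, and $\sum_u\nu'^2/\mu\le|\theta|^2$. In (5.3), the terms linear in $s$ cancel by (5.5). We apply (5.2), divide by $s^2$, and let $s\to0$. This gives

$$\mathcal B(\alpha,\beta)+C\mathcal N(\alpha,\beta)+\frac\varepsilon2\int|\theta|^2\ge0 \qquad\text{--- (5.8)}$$

for $(\alpha,\beta)=\sum_u\sqrt{\mu_t(u)}\,\theta(t,u)\,(a-\bar a,\,b-\bar b)$, taken to be zero outside $[0,S]$.

Let $\theta$ be supported in a unit interval $I$. Divide (5.8) by $\pi_I$, rescale $\theta$, and use lemma 4.1(b). The result is hypothesis (3.1) for the form $\mathcal A_{I,0}/\pi_I$ in the variables $(\alpha/\pi_I,\beta)$. The columns of $Z(t)$ are

$$\sqrt{2\pi_I\mu_t(u)/\varepsilon}\ \big((a-\bar a)/\pi_I,\ b-\bar b\big),\qquad u\in\mathbf U,$$

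and $Z=0$ outside $[0,S]$.

Next let $\theta$ be supported in $I\cup I'$, with $I'=I+\tau_j$ and $j\geq1$. Regard the values at $t$ and $t+\tau_j$ as one vector, indexed by $t\in I$. In the same way we obtain (3.1) for the form

$$(\mathcal A_{I,0}+\mathcal A_{I',0}+\mathcal A_{I,j})/\pi_I,$$

with a block diagonal $Z$. In both cases $\Omega$ is built from the jumps of $k$. It is bounded by $C$ and commutes with $G$.

For each $I=[i,i+1]$ and each $j\geq1$, apply lemma 3.2 to $I$, to $I'$, and to the pair. Split the operator obtained for the pair into its two blocks, acting at $t$ and at $t+\tau_j$. Compose each operator with $\mathrm{diag}(\pi/\pi_I,1)$, or $\mathrm{diag}(\pi/\pi_{I'},1)$ for the application to $I'$, so that it acts on $w$. These factors are uniformly bounded and Lipschitz on the intervals concerned.

As $i$ varies, the intervals of each kind tile $\mathbb R$. We thus obtain $4q+1$ operator functions on $\mathbb R$, and we let $L$ be the column formed by them.

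The Hilbert–Schmidt bound of lemma 3.2 gives $\int_{I\cap[0,S]}\sigma^2\le C\varepsilon/\pi_I$, and (5.6) follows by summation. Subtracting the three forms and using (3.2), we get, for $0\le j\le q$,

$$|\mathcal A_{I,j}|\le C\pi_I\,\delta\Big(\delta+\int_{I\cup(I+\tau_j)}|Lw|\Big).$$

Summation and lemma 4.1(a) give (5.7). ///

We next show that $L\bar v$ has bounded variation uniformly in $\varepsilon$. No such bound is asserted for $\mu$ itself. Set

$$\Theta:=\int_{\mathbb R}\pi\,|d(L\bar v)|,\qquad\Delta(s,t):=\mathcal H(s,\mu_t-\mu_s)+\mathcal H(t,\mu_s-\mu_t).$$

For fixed $\varepsilon$, the number $\Theta$ is finite. By (5.5),

$$\Delta(s,t)=\varepsilon\sum_u(\log\mu_t-\log\mu_s)(\mu_t-\mu_s)\ge0 .$$

Let $D(r)$ be the integral of $\Delta(t,t+r)$ over the set $\mathcal G_r$ of those $t$ for which $[t,t+r]\subset(0,S)\setminus\mathcal E$.

<u>Lemma 5.3.</u> We have $\Theta\le C$, and $D(r)\le Cr^2$ for $0<r\le1$.

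<u>Proof:</u> Write $\nabla_r\phi(t):=\phi(t+r)-\phi(t)$. Let $c(t,u):=\ell F_s+\langle p,g_s\rangle$ be evaluated along $y$, where the subscript denotes the partial derivative in time. Off $\mathcal E$, we have $|c|+|\dot c|\le C\pi$. For $t\in\mathcal G_r$, Taylor's formula gives

$$\nabla_r\mathcal H(t,u)=rc(t,u)+\langle a(t,u),\nabla_ry\rangle+\langle\nabla_rp,b(t,u)\rangle+O(\pi r^2).$$

Sum this against $\mu_{t+r}-\mu_t$, and use the Lipschitz bounds on $a,b,c$. The result is

$$-D(r)=\int_{\mathcal G_r}\big\{r\nabla_r\bar c+\langle\nabla_r\bar a,\nabla_ry\rangle+\langle\nabla_rp,\nabla_r\bar b\rangle\big\}\,dt+O(r^2).$$

The first term telescopes to $O(r^2)$.

In the other terms we substitute $y=K*\bar b$ and, on $\mathcal G_r$,

$$\nabla_rp=K^\sharp*\nabla_r\bar a-Y,\qquad Y(t):=\int_t^{t+r}G^2k'(S-s)^*\nabla F_0(y(S))\,ds .$$

The functions $K*\nabla_r\bar b$, $K^\sharp*\nabla_r\bar a$ and $Y$ are $O(r)$ on all of $\mathbb R$. Outside $\mathcal G_r$, the bounded functions $\nabla_r\bar a$ and $\nabla_r\bar b$ are supported in a set of measure $O(r)$. We may therefore extend the integrals to $\mathbb R$, with error $O(r^2)$.

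By (4.2), $\mathrm{TV}(Y)\le Cr$. Hence

$$\int\langle Y,\nabla_r\bar b\rangle=\int\langle Y(t-r)-Y(t),\bar b(t)\rangle\,dt=O(r^2).$$

We conclude that

$$D(r)=-2\mathcal B(\nabla_r\bar a,\nabla_r\bar b)+O(r^2) \qquad\text{--- (5.9)}$$

The pair in (5.9) is $Cr$-balanced, and for it $w=\nabla_r\bar v+O(r)$. Also,

$$L(t)\nabla_r\bar v(t)=\nabla_r(L\bar v)(t)-(\nabla_rL)(t)\,\bar v(t+r).$$

Thus $\int\pi|Lw|\le Cr(1+\Theta)$, and (5.7) yields

$$D(r)\le Cr^2(1+\Theta) \qquad\text{--- (5.10)}$$

Divide by $r^2$ and let $r\to0$. Fatou's lemma gives

$$\Phi:=\varepsilon\int_0^S\sum_u\frac{\dot\mu_t(u)^2}{\mu_t(u)}\,dt\le C(1+\Theta).$$

In the other direction, the variation of $L$, the explicit time dependence of $v$, and the jumps at $\mathcal E$ contribute at most $C$ to $\Theta$. Since $\sum_u\dot\mu_t(u)=0$, Cauchy–Schwarz and (5.6) give

$$\Theta\le C+\int_0^S\pi|Lv(t,\dot\mu_t)|\,dt\le C+\Big(\frac1\varepsilon\int_0^S\pi^2\sigma^2\Big)^{1/2}\Phi^{1/2}\le C+C\sqrt{1+\Theta}.$$

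As $\Theta$ is finite, $\Theta\le C$. The second assertion now follows from (5.10). ///

## 6. Approximate solution by step controls.

<u>Proof of theorem 2.1:</u> Let $\Gamma_i$ be the open cells of the rescaled mesh, and let $\hat\mu_i$ be the average of $\mu$ over $\Gamma_i$.

By the construction in section 4, the $m$-th component of $v$ is at most $Cm^2\rho_m$. Apply lemma 3.1 to the vectors $\int_{\Gamma_i}v(t,u)\,dt$, after dividing their $m$-th components by $C\eta m^2\rho_m$ and listing the scalar coordinates in order. We obtain a random step control $u$ whose value on $\Gamma_i$ has law $\hat\mu_i$. Since $\sum_m(m^{10}\rho_m)^2<\infty$, all partial sums of

$$\int_{\Gamma_i}\{v(t,u(t))-v(t,\hat\mu_i)\}\,dt$$

have norm at most $C\eta$.

The function $v$ is Lipschitz on each cell, so $\int_{\Gamma_i}v(t,\hat\mu_i-\mu_t)\,dt=O(|\Gamma_i|^2)$. Hence $w(t):=v(t,u(t))-\bar v(t)$ has integral $O(\eta)$ over every interval of length at most one. Because $|\dot\pi|\le\pi$, the corresponding pair $(\alpha,\beta)$ is $C\eta$-balanced. Lemmas 4.1(a), 5.1 and 5.2 now give

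$$\mathbb EJ(u)-J(\mu)\le\sum_i\int_{\Gamma_i}\mathcal H(t,\hat\mu_i-\mu_t)\,dt+C\eta^2+C\eta\,\mathbb E\int_0^S\pi|Lw| \qquad\text{--- (6.1)}$$

For $s<t$ in $\Gamma_i$, we have $|\Gamma_i|\ge t-s$. By symmetrization and lemma 5.3, the sum in (6.1) equals

$$\sum_i\frac1{|\Gamma_i|}\iint_{s<t,\ s,t\in\Gamma_i}\Delta(s,t)\,ds\,dt\le\int_0^\eta\frac{D(r)}r\,dr\le C\eta^2 .$$

For the last term of (6.1), take $s,t\in\Gamma_i$. Replacing the time $t$ by $s$ in both $Lv$ and $L\bar v$, we find

$$\sum_u\mu_s(u)|L(t)(v(t,u)-\bar v(t))|\le\sigma(s)+C\eta+C\,\mathrm{TV}_{\Gamma_i}(L)+\mathrm{TV}_{\Gamma_i}(L\bar v).$$

Average over $s$, multiply by $\pi(t)$, integrate over $t$, and sum over the cells. By (5.6),

$$\mathbb E\int_0^S\pi|Lw|\le C\sqrt{S\varepsilon}+C\eta(1+\Theta).$$

Using lemma 5.3 and (5.4), we arrive at

$$V_{\mathcal T}\le\mathbb EJ(u)\le V+\varepsilon S\log|\mathbf U|+C\eta\sqrt{S\varepsilon}+C\eta^2 .$$

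Letting $\varepsilon\to0$ proves (4.3). Since $\eta^2=E/c_0^2$, and smoothing the kernel changed both values by at most $CE$, inequality (2.3) follows. ///

## 7. Exactness of the estimate for convex kernels.

<u>Proof of theorem 2.2:</u> Take $q=1$. The second differences of $k$ are nonnegative, so the integral in (2.2) equals

$$e(r)-\int_{T-2r}^{T-r}(k(t)-k(t+r))\,dt\le e(r).$$

The function $e(r)=\int_0^r(k(t)-k(t+r))\,dt$ is nondecreasing. Thus $\omega(h)\le e(h)$, and theorem 2.1 gives the upper bound.

For the lower bound, put $\phi(t):=u_1(t)-t/T$ on $[0,T]$ and $\phi:=0$ elsewhere. Consider the state $x=k*\phi$ and the cost

$$J(u):=\int_0^T\Big\{x\phi+4\|k\|_{L^1(0,T)}\,u_1(1-u_1)+(u_2-t/T)^2\Big\}\,dt \qquad\text{--- (7.1)}$$

The trajectories are bounded, so (ii) holds after a cutoff.

With $\varrho:=k''$, we have Pólya's representation $k(t)=k(\infty)+\int(\tau-t)_+\,d\varrho(\tau)$. It gives

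$$\int_0^Tx\phi=\frac{k(\infty)}2\Big(\int\phi\Big)^2+\frac12\int\!\!\int_{\mathbb R}\Psi_\tau(t)^2\,dt\,d\varrho(\tau),\qquad\Psi_\tau(t):=\int_t^{t+\tau}\phi \qquad\text{--- (7.2)}$$

Hence $J\ge0$. Taking $u_2=t/T$, and $\{0,1\}$-valued controls $u_1$ that converge weak-star to $t/T$, shows that $V=0$.

Now let $u$ be a step control. The last term of (7.1) contributes at least $h^2/(12T)$. Rounding $u_1$ to the nearer of $0$ and $1$ moves it by at most $2u_1(1-u_1)$. This changes the integral of the first term by at most $4\|k\|_{L^1(0,T)}\int u_1(1-u_1)$. We may therefore assume $u_1\in\{0,1\}$. We claim that

$$\int_0^{T/2}\Psi_\tau^2\,dt\ge c\min(\tau,h)^2\qquad(0<\tau\le T/2) \qquad\text{--- (7.3)}$$

In each cell contained in $[0,T/2]$, choose an interval of length at least $h/2$ on which $u_1(t+\tau)$ is constant. These intervals have total length at least $T/8$. They are of two kinds.

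If $u_1(t+\tau)\ne u_1(t)$ on the interval, then $\Psi_\tau$ is affine there, with slope of modulus at least $1/2$. Its mean square on the interval is at least $h^2/192$.

If $u_1(t+\tau)=u_1(t)$, then $\int_t^{t+\tau}u_1$ belongs to $h\mathbb Z\cup(\tau+h\mathbb Z)$. So $|\Psi_\tau(t)|$ is at least the distance from $\tau(t+\tau/2)/T$ to that set. For $\gamma\le1/2$, this distance is less than $\gamma\min(\tau,h)$ only on a subset of $[0,T/2]$ of measure at most

$$\frac T\tau\cdot2\gamma\min(\tau,h)\cdot2\Big(\frac\tau{2h}+2\Big)\le10\gamma T .$$

One of the two kinds has total length at least $T/16$. Taking $\gamma=1/320$ proves (7.3) in either case.

Finally, the representation of $k$ gives $e(h)\le\int\min(\tau,h)^2d\varrho(\tau)$, and $\varrho((T/2,\infty))$ is finite. Together with (7.2), (7.3) and the term $h^2/(12T)$, this proves $J(u)\ge c(h^2+e(h))$. ///

## 8. Computational cost, and remarks on the hypotheses.

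Assume the hypotheses of theorem 2.1. Suppose also that $\mathbf U$ is a cube in $\mathbb R^d$, that $f$ and $F$ are uniformly Lipschitz in $u$, and that $\omega(h)=O(h^\gamma)$ with $0<\gamma\le2$.

For a tolerance $\varepsilon_0$, take $N=O(\varepsilon_0^{-1/\gamma})$ stages and a grid of $M=O(\varepsilon_0^{-d})$ control values. By Gronwall's inequality, this quantization changes $J$ by $O(\varepsilon_0)$. Evaluate $J$ at each of the $M^N$ terminal histories within $\varepsilon_0$. A finer integration grid may be used for this purpose, since it does not enlarge the tree of histories. The recursion (2.1) then returns a control within $O(\varepsilon_0)$ of the infimum over all measurable controls.

For smooth data and piecewise smooth kernels, $N=O(\varepsilon_0^{-1/2})$. The estimate of [B] needs less smoothness, but it requires $N$ of order $\varepsilon_0^{-1}$ and compares only with Lipschitz controls. For the kernels of theorem 2.2, that theorem determines the order of the number of uniform stages needed in the worst case. We do not claim that enumeration is the cheapest way to solve the discrete problem.

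Remark 8.1. The condition on the mesh cannot be dropped when there is a terminal cost. Take $k=1_{(0,\tau)}$ with $\tau<T$, $x=k*u$, $\mathbf U=[0,1]$, and $J=x(T)-\frac12\int_0^Tu$. The optimal control switches at $T-\tau$, and $V_{\mathcal T}-V$ is half the distance from $T-\tau$ to the mesh. ///

Remark 8.2. Exactness is proved for the kernels of theorem 2.2, as a worst case over problems. We do not assert it for every integrable kernel. The cost (7.1) is not convex in $u_1$, and the exact order for control-affine problems with a convex control set and a singular kernel is not determined here. ///
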